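# A Chain-Rule Proof of Variance Convergence in Scalar Word-of-Mouth Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Word-of-Mouth (WoM) social learning, $m$ Kalman filters pass noisy estimates along a chain, and the belief of the last one becomes everybody's prior. For a stable scalar Gaussian autoregression, Da Col, Rojas and Krishnamurthy proved that the recursion for the prediction variance has a unique positive fixed point, and that it converges when $m=2$. We derive both results from one identity and the chain rule. The variance reduction achieved by each agent is a function of her predecessor's, with slope between zero and one. Consequently, the recursion is a contraction for every $m$. For the same model, this slope bound also proves convergence when the agents keep private priors, and allows the two steady states to be compared.

## I. Introduction

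An agent who trusts her prior reacts little to new data, so her actions reveal little to those who observe them in noise. Vives [1] showed that this effect slows down social learning. Krishnamurthy and Rojas [2] quantified it for a chain of Kalman filters that estimate a constant and take their prior from the last filter. Da Col and Rojas [3] recently extended that analysis to trees and constant vector states.

This paper concerns the moving-state model of Da Col, Rojas and Krishnamurthy [4], where $m$ agents track a scalar autoregression with coefficient $a\in(-1,1)$. The agents either keep their own beliefs, in the private-prior (PP) setup, or adopt that of agent $m$, in the Word-of-Mouth (WoM) setup. The latter is harder to analyze because it contains a feedback loop: the common prior determines the noise seen by agent $m$, which determines the next prior.

The main result of [4] has two parts. The WoM prediction variance has a unique positive fixed point [4, Theorem 2], and for $m=2$ it converges to that point [4, Theorem 3]. The proofs start from the fact, derived from [2], that the equivalent noise variance is a polynomial of degree $2^m-2$ in the prior precision, with positive coefficients. The fixed point is found by intersecting this function with an auxiliary rational function. Convergence requires two further estimates, one of which uses an explicit expansion for $m=2$. For longer chains, [4] supports convergence by simulation, and we know of no earlier proof.

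We follow the *variance reduction* achieved by each agent, instead of the noise she faces. Passing from one agent to the next then amounts to applying a map $d\mapsto d^2/(d+s)$. Its slope lies in $[0,1]$, a property preserved by composition.

The tools are classical. That a variance reduction equals the variance of the corresponding correction is the orthogonality principle [5]. Scalar variance recursions along relay chains appear, for other protocols, in [6], [7]. Contraction arguments are familiar for Riccati equations [8] and for social learning about a changing state [9], and [4] already uses Banach's theorem for $m=2$. What we add is the factorization of the WoM update that makes the contraction evident.

For a scalar state with $|a|<1$ and positive noise variances, we contribute the following:

- We give a single short proof of Theorems 2 and 3 of [4]. It yields convergence for every $m$, with contraction factor $a^2$.
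- We recover the PP convergence theorem [4, Theorem 1] from the same bound.
- For $m\ge2$ and $a\ne0$, we prove that in steady state WoM helps the last agent and harms the first, as observed and explained informally in [4].

Section II recalls the model, and Section III contains the proofs. Section IV gives an example and compares the argument with the earlier one. Section V concludes.

*Notation:* Superscripts in parentheses label agents, and all other superscripts are exponents. We abbreviate the prediction variance $p^i_{k|k-1}$ of [4] to $p_k^{(i)}$, and write $s_i$ for the variance denoted there by $s^i$.

## II. Problem Formulation

The model and the recursions in this section are those of [4].

### A. Model and Agents

The state obeys
$$x_k=ax_{k-1}+w_k,\qquad k\ge1,$$
where $a\in(-1,1)$, $x_0$ is Gaussian, and $w_k\sim\mathcal N(0,q)$ with $q>0$. The link entering agent $i\in\mathcal I=\{1,\dots,m\}$ adds noise $v_k^{(i)}\sim\mathcal N(0,s_i)$, with $s_i>0$. The initial state and all noise samples are mutually independent.

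Each agent runs a Kalman filter, whose observation and gain we denote by $y_k^{(i)}$ and $\alpha_k^{(i)}$. Agent 1 observes $y_k^{(1)}=x_k+v_k^{(1)}$. For $i\geq2$, once the contribution of the prior is removed from the estimate of agent $i-1$, what remains is $\alpha_k^{(i-1)}y_k^{(i-1)}$. Agent $i$ receives this quantity in noise and rescales it, obtaining
$$y_k^{(i)}=y_k^{(i-1)}+v_k^{(i)}/\alpha_k^{(i-1)}.$$
Thus she observes $x_k$ in an equivalent noise of variance
$$r_k^{(i)}=r_k^{(i-1)}+\frac{s_i}{\big(\alpha_k^{(i-1)}\big)^2},\qquad i\in\mathcal I,\tag{1}$$
where we set $r_k^{(0)}=0$ and $\alpha_k^{(0)}=1$.

### B. Private-Prior Setup

Here agent $i$ propagates her own prediction variance, starting from $p_1^{(i)}>0$:
$$\alpha_k^{(i)}=\frac{p_k^{(i)}}{p_k^{(i)}+r_k^{(i)}},\qquad p_{k+1}^{(i)}=q+a^2p_k^{(i)}\big(1-\alpha_k^{(i)}\big).\tag{2}$$
Her posterior variance is $p_k^{(i)}(1-\alpha_k^{(i)})$.

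### C. Word-of-Mouth Setup

Here all agents use the prediction of agent $m$. Its variance $p_k$ starts from $p_1>0$, and
$$\alpha_k^{(i)}=\frac{p_k}{p_k+r_k^{(i)}},\qquad p_{k+1}=q+a^2p_k\big(1-\alpha_k^{(m)}\big).\tag{3}$$
The posterior variance of agent $i$ is $p_k(1-\alpha_k^{(i)})$.

By (1) and (3), $r_k^{(i)}=R_i(p_k)$ for a function $R_i$ that does not depend on time. Hence $p_{k+1}=T(p_k)$, where
$$T(p)=q+a^2\,\frac{p\,R_m(p)}{p+R_m(p)},\qquad p>0.\tag{4}$$
This is the map studied in Theorems 2 and 3 of [4].

## III. Analysis of the PP and WoM Recursions

For $s>0$, define $\varphi_s:[0,\infty)\to[0,\infty)$ by
$$\varphi_s(d)=\frac{d^2}{d+s}.$$
Both setups rest on the next lemma. Beyond calculus, it uses only Banach's theorem [10, Chapter 2]: a self-map of a nonempty complete metric space with Lipschitz constant less than one has exactly one fixed point.

**Lemma 1.** *Let $|a|<1$ and $q,\sigma_1,\dots,\sigma_n>0$. The map*
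$$F(p)=q+a^2\big[p-(\varphi_{\sigma_n}\circ\dots\circ\varphi_{\sigma_1})(p)\big]$$
*is $a^2$-Lipschitz on $[0,\infty)$. It has exactly one fixed point there, and this point is positive.*

*Proof.* We have $\varphi_s(0)=0$ and
$$\varphi_s'(d)=1-\frac{s^2}{(d+s)^2}\in[0,1].$$
Hence $F(0)=q$ and, by the chain rule, $0\le F'\le a^2$. So $F$ is an $a^2$-Lipschitz map of $[0,\infty)$ into $[q,\infty)$, and Banach's theorem applies. ∎

### A. Private-Prior Setup

This subsection is not needed for the main theorem. The case $n=1$ of Lemma 1 is the ordinary Riccati map
$$F_r(p)=q+a^2\big[p-\varphi_r(p)\big]=q+a^2\frac{pr}{p+r},\qquad r>0.\tag{5}$$

**Theorem 1.** *Consider (1) and (2) with $|a|<1$. For every $i\in\mathcal I$ and all positive initial variances, $p_k^{(i)}$ converges to the unique positive fixed point $\pi_i$ of $F_{\rho_i}$, where*
$$\rho_1=s_1,\qquad \rho_i=\rho_{i-1}+s_i\Big(1+\frac{\rho_{i-1}}{\pi_{i-1}}\Big)^2\quad(i\ge2).\tag{6}$$
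*Moreover, $\alpha_k^{(i)}\to\alpha_\infty^{(i)}=\pi_i/(\pi_i+\rho_i)$, and $|(1-\alpha_\infty^{(i)})a|<1$.*

*Proof.* Suppose the statement holds for all agents before $i$, which is vacuous for $i=1$. Then $r_k:=r_k^{(i)}\to\rho_i>0$ by (1), and Lemma 1 provides $\pi_i$. Since $p_{k+1}^{(i)}=F_{r_k}(p_k^{(i)})$, the same lemma shows that $e_k=|p_k^{(i)}-\pi_i|$ satisfies
$$e_{k+1}\le a^2e_k+\delta_k,\qquad \delta_k=|F_{r_k}(\pi_i)-F_{\rho_i}(\pi_i)|\to0.$$
Iterating from time $K$ gives $\limsup_k e_k\le\sup_{k\ge K}\delta_k/(1-a^2)$, and letting $K\to\infty$ gives $e_k\to0$. The gain therefore tends to $\pi_i/(\pi_i+\rho_i)\in(0,1)$, which also proves the last inequality. ∎

### B. Word-of-Mouth Setup

It turns out that the WoM update also has the form covered by Lemma 1.

**Lemma 2.** *For every $m\ge1$ and $p>0$,*
$$T(p)=q+a^2\big[p-(\varphi_{s_m}\circ\dots\circ\varphi_{s_1})(p)\big].\tag{7}$$

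*Proof.* Set $p_k=p$, drop the time index, and let
$$d_i=p\,\alpha^{(i)}=\frac{p^2}{p+r^{(i)}},\qquad i=0,\dots,m.$$
Adding $p$ to both sides of (1) and dividing by $p^2$ gives
$$\frac1{d_i}=\frac1{d_{i-1}}+\frac{s_i}{d_{i-1}^2},$$
that is, $d_i=\varphi_{s_i}(d_{i-1})$. Finally, $d_0=p$, and (3) reads $T(p)=q+a^2(p-d_m)$. ∎

The main theorem follows. It contains Theorems 2 and 3 of [4], without the restriction $m=2$ in the latter.

**Theorem 2.** *Let $m\ge1$, $|a|<1$ and $q,s_1,\dots,s_m>0$. Then $T$ has a unique positive fixed point $p_\infty$. For every $p_1>0$, the WoM prediction variance converges to it, with*
$$|p_{k+1}-p_\infty|\le a^{2k}\,|p_1-p_\infty|,\qquad k\ge1.$$

*Proof.* By Lemmas 1 and 2, $T$ has exactly one positive fixed point, and $|T(p)-p_\infty|\le a^2|p-p_\infty|$ for all $p>0$. Iterating this inequality gives the bound. ∎

All gains and posterior variances are continuous functions of $p_k>0$, so they converge too. If $a\neq0$, then (3) and $0<\alpha^{(m)}<1$ also give the location $q<p_\infty<q/(1-a^2)$ found in [4].

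**Remark 1.** *The quantity $d_i$ is the prior variance minus the posterior variance of agent $i$. By orthogonality, it is also the variance of her correction to the public prediction. In effect, agent $i$ estimates her predecessor's correction, of variance $d_{i-1}$, in noise of variance $s_i$. The least-squares estimate has variance $d_{i-1}^2/(d_{i-1}+s_i)$, which explains the substitution in Lemma 2.*

### C. Comparison of the Two Setups

The next proof makes precise the intuition offered in [4, Section IV-C].

**Theorem 3.** *Let $m\ge2$ and $0<|a|<1$. Then $\pi_1<p_\infty<\pi_m$. Moreover, the limiting posterior variance of agent $1$ is strictly larger under WoM than under PP, and that of agent $m$ is strictly smaller.*

*Proof.* For each map $F$ in Lemma 1, $F(p)-p$ is strictly decreasing. It is therefore positive below the fixed point and negative above it. Also, for $p>0$, $F_r(p)$ is strictly increasing in $r$ by (5). Since $\rho_1<\dots<\rho_m$, it follows that $\pi_1<\dots<\pi_m$.

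By (4), $T(p)=F_{R_m(p)}(p)$. From $R_m(\pi_1)>s_1=\rho_1$ we obtain $T(\pi_1)>\pi_1$, so $\pi_1<p_\infty$.

Next, $R_1(\pi_m)=\rho_1$, and (1) and (3) give
$$R_i(\pi_m)=R_{i-1}(\pi_m)+s_i\Big(1+\frac{R_{i-1}(\pi_m)}{\pi_m}\Big)^2,\qquad 2\le i\le m.$$
Compare this with (6). Since $\pi_m>\pi_{i-1}$, induction yields $R_i(\pi_m)<\rho_i$ for $2\le i\le m$. Thus $T(\pi_m)<F_{\rho_m}(\pi_m)=\pi_m$, so $p_\infty<\pi_m$.

In either setup, the limiting posterior variance is $ps_1/(p+s_1)$ for agent 1 and $(p-q)/a^2$ for agent $m$, where $p$ is that agent's limiting prediction variance. Both expressions are strictly increasing in $p$, which proves the remaining claims. ∎

## IV. Numerical Example

### A. Setting and Results

As an illustration, take the parameters of [4]: $m=3$, $a=0.95$, $q=s_1=s_2=s_3=1$ and $p_1=3.7075$. One WoM step applies $\varphi_1$ three times to $p_k$ and returns $1+0.9025\,(p_k-d_3)$. Table I lists the first steps.

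**Table I.** WoM prediction variance and variance reductions (rounded).

| $k$ | $p_k$ | $d_1$ | $d_2$ | $d_3$ |
|---|---|---|---|---|
| 1 | 3.708 | 2.920 | 2.175 | 1.490 |
| 2 | 3.001 | 2.251 | 1.559 | 0.950 |
| 3 | 2.852 | 2.111 | 1.433 | 0.844 |
| 4 | 2.812 | 2.074 | 1.400 | 0.816 |
| $\infty$ | 2.797 | 2.060 | 1.387 | 0.806 |

The limit is within $0.01$ of the value $2.79$ reported in [4]. For the PP setup, (5) and (6) give $\pi_1\approx1.548$, $\pi_2\approx2.271$ and $\pi_3\approx3.243$, in accordance with Theorem 3. (For the last quantity, [4] lists a fixed point of $3.34$ and an empirical mean squared error of $3.24$.)

### B. Discussion

The benefit of the substitution is visible in the derivative of $T$. Differentiating (4), in the variables of [4], gives
$$T'(p)=a^2\,\frac{R_m(p)^2+p^2R_m'(p)}{\big(p+R_m(p)\big)^2}.$$
For $m\geq 2$, the function $R_m$ is decreasing. This is deduced in [4] from the polynomial expansion, and it can also be read directly from the noise recursion, as in [3]. However, monotonicity bounds $T'$ only from above. A lower bound requires weighing two terms of opposite sign, which is where [4] restricts to $m=2$ and expands.

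Differentiating (7) instead gives
$$T'(p)=a^2\Big[1-\prod_{i=1}^m\varphi_{s_i}'(d_{i-1})\Big]\in[0,a^2].$$
Both bounds are now immediate for every $m$. The polynomial expansion, the auxiliary rational function and the separate convergence estimates are no longer needed. The Lipschitz constant $a^2$ on $(0,\infty)$ is also the best possible, since $T'(p)\to a^2$ as $p\to0$.

## V. Conclusions

For a stable scalar state, the WoM variance update is built from a composition of maps with slopes in $[0,1]$. This observation gives existence and uniqueness of the positive fixed point, and geometric convergence to it, for any number of agents.

The extension to vector states proposed in [4] is not treated here. The matrix counterpart of $\varphi_s$ is $D\mapsto D(D+S)^{-1}D$, and a substitute for the scalar slope bound would be required.
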